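# Smooth Any-Step Students: The Exact Worst-Case Cost of a Lipschitz Constraint in Diffusion Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled diffusion model must send Gaussian noise to multimodal data through one smooth map. Smoothness is known to cost accuracy, and general Lipschitz bounds for the teacher's flow are exponential in the dimension $d$. We determine the worst-case cost exactly. Over data laws $p$ with $\mathbb E|x|^2\le d$, the worst-case error $\mathrm{KL}(p\|q)$ of the best $L$-Lipschitz generator $\mathbb R^d\to\mathbb R^d$ equals $d\,\kappa(1/L)$ for every $d$ and $L$, where $\kappa(u)=u+u^2/4+O(u^3)$ is explicit. For $L\ge1$, this value is unchanged if the generator must belong to an invertible, exactly consistent any-step flow map that approximates every diffusion marginal. At positive noise levels, our students have spatial derivatives of all orders bounded independently of the data and the dimension. For such students, the likelihood-weighted Fisher objective of score distillation has an exact expression with no fake score network. For bounded data, an exact teacher and stopping time $\delta$, we bound its optimal value by $O(d(d+\log L)/(L\delta^2))$. This is tight for large $d$, $\delta\le1/10$ and $d^2/\delta^2\le L\le e^{d/4}$. The results concern function classes and population losses, and do not bound network size.

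## 1 Introduction

Distillation replaces the many steps of a diffusion sampler by one or a few evaluations of a student. Trajectory methods ask the student to reproduce the teacher's flow map (Boffi et al., 2024). Distribution matching methods ask only for the correct output law, but train an additional network to estimate the student's score (Yin et al., 2024; Zhou et al., 2024).

Fu et al. (2026) propose Consistent Distribution Matching Distillation (CDMD), in which one any-step flow map serves as both generator and score estimator. They start from a Fisher divergence and substitute a consistency residual for it. Their guarantee assumes that this residual tends to zero and that the student's states cover the teacher's. This leaves open how accurate a smooth any-step student can be, and whether the substitution is needed.

There is reason for pessimism. A Lipschitz generator must put mass between separated modes (Tanielian et al., 2020; Salmona et al., 2022). For data in a ball of radius $\sqrt d$, the general Lipschitz bound for the teacher's map down to time $r$ is $\exp(O(d/r^2))$ (Mikulincer and Shenfeld, 2023). An exact flow map also has to be invertible and to approximate a whole path of distributions. We therefore ask: *how well can a smooth, exactly consistent student match the marginals of an arbitrary diffusion, and can it do without a fake score?*

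We make three contributions.

1. We find the exact worst-case KL error of $L$-Lipschitz generators on $\mathbb R^d$, assuming only a second-moment bound. For normalized data and large $L$, it is about $1/L$ nats per coordinate.
2. We show that invertibility and any-step consistency leave this value unchanged for $L\ge1$. We also bound the student's higher spatial derivatives and its Jacobian-vector product (JVP).
3. For these students, we write the Fisher objective without a fake score. For bounded data and an exact teacher, we give upper and lower bounds on its optimum, which match in the regime stated in the abstract.

## 2 Background

**Diffusion and Flow Matching.** Let $\gamma=\mathcal N(0,I_d)$, and let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ with $\mathbb E|x|^2\le d$. These laws may be discrete or singular. For independent $x_0\sim p_0\in\mathcal P_d$ and $\varepsilon\sim\gamma$, let $p_t$ be the law of
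$$x_t=(1-t)x_0+t\varepsilon .$$
Then $p_t\in\mathcal P_d$ and $p_1=\gamma$. A teacher velocity $v$ defines the score field $s_t(x)=-(x+(1-t)v(x,t))/t$. The teacher is *exact* if $s_t=\nabla\log p_t$. We identify laws with their densities and write $H$ for differential entropy. The constants $c,C>0$ are universal, and $C_k$ depends only on $k$.

**Any-Step Students.** An *any-step student* is a smooth family of diffeomorphisms $f(\cdot,t,r)$ of $\mathbb R^d$, indexed by $t,r\in(0,1]$, such that
$$f(x,t,t)=x,\qquad f(f(x,t,s),s,r)=f(x,t,r).$$
It is the exact flow map of its own velocity $\partial_rf|_{r=t}$. Its marginals are $q_r=f(\cdot,1,r)_\#\gamma$, whatever sequence of steps is used to reach $r$.

**Score Distillation.** Fix a stopping time $\delta\in(0,1)$ and a Lipschitz generator $G$, such as $f(\cdot,1,\delta)$. For $t>\delta$ and independent $z,\varepsilon\sim\gamma$, apply the forward kernel:
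$$\hat x_t=c_tG(z)+\sigma_t\varepsilon,\qquad c_t=\frac{1-t}{1-\delta},\qquad \sigma_t^2=t^2-c_t^2\delta^2 .$$
Let $\hat q_t$ be the law of $\hat x_t$. It equals $p_t$ when $G_\#\gamma=p_\delta$. The likelihood-weighted Fisher objective is
$$\mathcal F(G)=\int_\delta^1\frac t{1-t}\,\mathbb E\big|\nabla\log\hat q_t(\hat x_t)-s_t(\hat x_t)\big|^2\,dt. \tag{1}$$
This is the early-stopped form of Eq. (4) of Fu et al. The term $\nabla\log\hat q_t$ is the fake score.

## 3 Smooth Any-Step Distribution Matching

We first treat one-step generators, then construct any-step students, and finally return to (1). The proofs are in Appendix A.

### 3.1 The cost of a Lipschitz constraint

For $u\ge0$, define the increasing function
$$\kappa(u)=\min_{a>0}\Big\{\frac{(a+u)^2-1}2-\log a\Big\}
=\operatorname{arsinh}\frac u2+\frac u2\sqrt{1+\frac{u^2}4}+\frac{u^2}4 . \tag{2}$$
The minimizer is $\alpha(u)=\sqrt{1+u^2/4}-u/2$, which satisfies $1-u/2\le\alpha(u)\le1$. Taking $a=1$ gives $\kappa(u)\le u+u^2/2$.

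**Theorem 3.1 (Exact worst-case error).** *For every $d\ge1$ and $L>0$,*
$$\sup_{p\in\mathcal P_d}\ \inf_{\substack{G:\mathbb R^d\to\mathbb R^d\\ \operatorname{Lip}(G)\le L}}\mathrm{KL}(p\,\|\,G_\#\gamma)=d\,\kappa(1/L).$$
*For $L\ge1$, the generator used for the upper bound also satisfies $\mathrm{TV}(p,G_\#\gamma)\le2d/L$.*

For example, Lipschitz constant $100$ suffices for about $0.01$ nats per coordinate, however many modes the data has.

The construction stops optimal transport slightly short of the prior. Couple $z\sim\gamma$ and $x\sim p$ optimally, and encode $x$ as $az+x/L$. Monotonicity makes $x$ an $L$-Lipschitz function of this code, and the code is close to Gaussian. The lower bound applies to all Lipschitz maps, including those that fold space. It uses weak continuity of determinants to limit the volume on which a generator can be locally constant.

### 3.2 Any-step consistency at the same cost

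**Theorem 3.2 (Smooth any-step students).** *Let $p_0\in\mathcal P_d$, $L\ge1$ and $\rho\in(0,1]$. There is an any-step student such that, for all $0<r\le t\le1$ and $x,y\in\mathbb R^d$:*

**(a)** $\mathrm{KL}(p_r\|q_r)\le d\,[\kappa((1-r)/L)+4\rho]$.

**(b)** $\frac rL|x-y|\le|f(x,t,r)-f(y,t,r)|\le\frac Lt|x-y|$.

**(c)** *For every $k\ge1$,*
$$\|D_x^kf(x,t,r)\|_{\rm op}\le C_k\Big(\frac L{r\rho}\Big)^{5k},\qquad|\partial_tf(x,t,r)|\le\frac{CL(|x|+\sqrt d)}{t^2\rho}.$$

*Moreover, taking the infimum over any-step students whose maps $f(\cdot,1,r)$ are all $L$-Lipschitz,*
$$\sup_{p_0\in\mathcal P_d}\ \inf_f\ \sup_{0<r\le1}\mathrm{KL}(p_r\|q_r)=d\,\kappa(1/L). \tag{3}$$

Parts (b) and (c) bound the JVP $\partial_tf+D_xf\,w$ pointwise, for any tangent $w$ and uniformly in $r$.

To obtain smoothness, we average optimal transport maps over nearby positions and times. We average the maps from data to noise, because the negative log-likelihood is convex in those maps.

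### 3.3 Removing the fake score

**Theorem 3.3 (The Fisher objective with two models).**

**(a)** *Let $G$ be a bi-Lipschitz diffeomorphism. Let $s_t$ be any measurable teacher field with at most linear growth, uniformly for $t\in[\delta,1]$. Then, with the integral understood as improper,*
$$\mathcal F(G)=\int_\delta^1\frac t{1-t}\Big(\mathbb E\Big|s_t(\hat x_t)+\frac\varepsilon{\sigma_t}\Big|^2-\frac d{\sigma_t^2}+\frac dt\Big)dt-\mathbb E\log|\det DG(z)|. \tag{4}$$
*For an exact teacher and any Lipschitz $G$, we have $\mathcal F(G)=\mathrm{KL}(G_\#\gamma\|p_\delta)$.*

**(b)** *Suppose the teacher is exact and $|x_0|\le\sqrt d$ almost surely. The student of Theorem 3.2 with $\rho=1/L$ satisfies*
$$\mathcal F(f(\cdot,1,\delta))\le\frac{C\,d\,(d+\log L)}{L\delta^2}.$$

**(c)** *For all sufficiently large $d$, there is a law $p_0$ on $\{\pm1\}^d$ with the following property. If $\delta\le1/10$ and $1\le L\le e^{d/(400\delta^2)}$, then every $L$-Lipschitz image $q$ of a standard Gaussian, of any dimension, satisfies*
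$$\mathrm{KL}(q\|p_\delta)\ge c\min\Big\{1,\frac{d^2}{L\delta^2}\Big\},\qquad \min\{\mathrm{KL}(p_\delta\|q),\mathrm{TV}(p_\delta,q)\}\ge c\min\Big\{1,\frac dL\Big\}.$$

Up to a constant, (4) is the frozen teacher's denoising loss minus the student's log-determinant. It involves no data, rollout or third model. Under the assumptions of (b), minimizing it over any-step students with $L$-Lipschitz generators gives the stated KL bound, with no coverage or realizability assumption. Parts (b) and (c) match when $d^2/\delta^2\le L\le e^{d/4}$. Part (c) also shows that the rate $d/L$ persists at a fixed positive noise level.

**Training on bootstrapped states.** The same construction gives a guarantee for learned or guided teachers. Let a sampler start from $\gamma$ and take steps $x\mapsto g_k(x)+h_k\varepsilon$ for $k=1,\dots,N$, with resulting laws $\hat p_k$. Assume only that $h_k>0$ and that $g_k$ is measurable and clipped, so that $|g_k|^2+dh_k^2\le B^2d$.

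Let $\mathcal C_k$ be the convex set of Lipschitz gradient maps $F$ with $L^{-1}I\preceq DF\preceq(L^{-1}+h_k^{-1})I$ almost everywhere. Put $F_0=\mathrm{id}$, and train $F_k\in\mathcal C_k$ with
$$\mathcal L_k(F)=\mathbb E\big[\tfrac12|F(y_k)|^2-\log\det DF(y_k)\big],\qquad y_k=\operatorname{sg}\big[g_k(F_{k-1}^{-1}(z))+h_k\varepsilon\big],$$
where $\operatorname{sg}$ is the stop-gradient. Each loss is convex in $F$, and each state needs one generator call and one teacher call. The maps $F_k^{-1}\circ F_j$ are exactly consistent on the time grid.

**Corollary 3.4.** *If $\mathcal L_k(F_k)\le\inf_{\mathcal C_k}\mathcal L_k+\zeta$ for every $k$, then*
$$\mathrm{TV}\big((F_k^{-1})_\#\gamma,\hat p_k\big)\le k\sqrt{(d\,\kappa(B/L)+\zeta)/2}.$$

Solving the $N$ convex problems in order produces such a student.

## 4 Related work

**Lipschitz Generators.** Tanielian et al. (2020) and Salmona et al. (2022) derive lower bounds from Gaussian isoperimetry, and the proof of Theorem 3.3(c) follows their method. Issenhuth et al. (2023) construct generators with high precision when the number of modes is at most the latent dimension. Cornish et al. (2020) and Verine et al. (2023) prove obstructions for bi-Lipschitz flows. Convex potential flows are universal, without a bound on their conditioning (Huang et al., 2021). Lee et al. (2021) obtain well-conditioned coupling flows for log-concave targets. We know of no earlier exact minimax value, or dimension-free KL bound per coordinate, for arbitrary targets.

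**Optimal Transport.** Our upper bounds combine Minty's (1962) parametrization of monotone maps, McCann's (1997) interpolation and determinant convexity, and Caffarelli's (2000) contraction theorem. Paty et al. (2020) propose fitting smooth, strongly convex Brenier potentials as a form of regularization. The use of weakly continuous minors to prove lower bounds comes from the calculus of variations (Ball, 1977).

**Distillation.** Boffi et al. (2024) and Fu et al. (2026) deduce Wasserstein accuracy from small trajectory losses. Our question is which accuracy a smooth student can attain when only the marginals are prescribed. Theorem 3.3(a) rearranges known identities (Verdú, 2010; Song et al., 2021). The explicit entropy of an invertible student was used by van den Oord et al. (2018), and with diffusion priors by Feng and Bouman (2024). Wang et al. (2025) replace the fake score by a variational encoder. The new content of Theorem 3.3 is the rate in (b) and (c).

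## 5 Conclusion

For normalized data, an $L$-Lipschitz generator on $\mathbb R^d$ loses exactly $\kappa(1/L)$ nats per coordinate in the worst case. For $L\ge1$, requiring a smooth, invertible any-step flow map does not increase this value. These students can evaluate the Fisher objective without a fake score. For bounded data and an exact teacher, they make it small with polynomial derivative bounds. It remains open which teachers admit such students with small networks.

## Appendix A Proofs

Throughout, $\eta=1/L$. Besides the area formula and elementary information inequalities, we use the following results.

**(T1) Brenier (1991), McCann (1997).** Let $\mu,\nu$ have finite second moments, with $\mu$ absolutely continuous. There is a $\mu$-a.e. unique gradient $\nabla\phi$ of a convex function that pushes $\mu$ to $\nu$. If $\nu$ is also absolutely continuous, then $\nabla\phi^*$ pushes $\nu$ to $\mu$, and $\mu=\nu(\nabla\phi)\det\nabla^2\phi$ holds $\mu$-a.e.

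**(T2) Caffarelli (2000); see Chewi and Pooladian (2023).** If $\nu$ is smooth and positive with $-\nabla^2\log\nu\preceq h^{-2}I$, its Brenier map to $\gamma$ is $1/h$-Lipschitz. This applies to convolutions with $\mathcal N(0,h^2I)$, for which $-\nabla^2\log\nu$ is $h^{-2}I$ minus a covariance matrix.

**(T3) Weak continuity of minors; see Ball (1977).** If uniformly Lipschitz maps $G_n$ converge locally uniformly to $G$, every minor of $DG_n$ converges weak-$*$ in $L^\infty$ to the corresponding minor of $DG$.

**(T4) Donsker–Varadhan formula.** For a probability measure $\mu$ and a finite measure $\nu$,
$$\int\log\frac{d\mu}{d\nu}\,d\mu=\sup_{\varphi\in C_b}\Big\{\int\varphi\,d\mu-\log\int e^\varphi d\nu\Big\},$$
where the left side is $+\infty$ unless $\mu\ll\nu$. The inequality $\ge$ also holds for measurable $\varphi$ with $e^{|\varphi|}\in L^1(\nu)$.

**(T5) De Bruijn identities; see Verdú (2010).** Let $\mu,\nu$ have finite second moments, and let $\mu_u,\nu_u$ be their convolutions with $\mathcal N(0,uI)$. For $u>0$,
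$$\partial_uH(\mu_u)=\tfrac12\mathbb E_{\mu_u}|\nabla\log\mu_u|^2,\qquad\partial_u\mathrm{KL}(\mu_u\|\nu_u)=-\tfrac12\mathbb E_{\mu_u}|\nabla\log(\mu_u/\nu_u)|^2.$$

**(T6) Gaussian isoperimetry (Borell, 1975).** Let $\Phi$ be the standard normal distribution function. In any dimension, if a Borel set has standard Gaussian measure $\Phi(-b)$, its $u$-neighborhood has measure at least $\Phi(-b+u)$.

### A.1 Proof of Theorem 3.1

**Upper bound.** For use in Corollary 3.4, we allow $\mathbb E_p|x|^2\le B^2d$. Let $T=\nabla\phi$ be the Brenier map from $\gamma$ to $p$, and put $a=\alpha(\eta B)$.

The function $\Psi=a\phi^*+\frac\eta2|\cdot|^2$ is $\eta$-strongly convex. Hence $G=\nabla\Psi^*$ is defined everywhere and is $L$-Lipschitz. Set $M(z)=az+\eta T(z)$. Since $z\in\partial\phi^*(T(z))$, we have $M(z)\in\partial\Psi(T(z))$. Therefore $G\circ M=T$ almost everywhere, and $G$ pushes $\mu=M_\#\gamma$ to $p$.

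Monotonicity of $T$ gives $|M(z)-M(z')|\ge a|z-z'|$. Applying the area formula to the $1/a$-Lipschitz inverse of $M$ shows that $\mu$ has a density, with $\mu(M(z))\le a^{-d}\gamma(z)$ almost everywhere. Thus
$$\log\frac{\mu}{\gamma}(M(z))\le\tfrac12|az+\eta T(z)|^2-\tfrac12|z|^2-d\log a. \tag{5}$$
By data processing and Minkowski's inequality,
$$\mathrm{KL}(p\|G_\#\gamma)\le\mathrm{KL}(\mu\|\gamma)\le d\Big[\frac{(a+\eta B)^2-1}2-\log a\Big]=d\,\kappa(\eta B). \tag{6}$$

Now let $B=1$ and $\eta\le1$. We have $a\le1$ and $-\log a=\operatorname{arsinh}(\eta/2)\le\eta/2$. So (5) gives
$$\mathrm{TV}(p,G_\#\gamma)\le\mathbb E_\mu\Big(1-\frac\gamma\mu\Big)_+\le\mathbb E_\mu\Big(\log\frac\mu\gamma\Big)_+\le d\Big(\eta+\frac{\eta^2}2+\frac\eta2\Big)\le2d\eta.$$

**Lower bound.** Let $p^{(n)}$ be the law of $n^{-1/2}$ times a sum of $n$ independent uniform sign vectors. It is finitely supported, belongs to $\mathcal P_d$, and converges weakly to $\gamma$. Suppose $G_n$ are $L$-Lipschitz and, along a subsequence,
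$$K_n=\mathrm{KL}(p^{(n)}\|(G_n)_\#\gamma)\to K<\infty.$$
It suffices to prove $K\ge d\,\kappa(\eta)$.

*Step 1: pass to a limit.* Define
$$\mu_n=\sum_xp^{(n)}(x)\,\gamma(\,\cdot\mid G_n=x).$$
Then $(G_n)_\#\mu_n=p^{(n)}$ and $\mathrm{KL}(\mu_n\|\gamma)=K_n$, so the $\mu_n$ are tight. Some fixed ball has mass above $1/2$ under every $\mu_n$ and every $p^{(n)}$. Each $G_n$ therefore maps a point of that ball into the ball, and $G_n(0)$ is bounded.

Along a further subsequence, $\mu_n\to\mu$ weakly and $G_n\to G$ locally uniformly. The map $G$ is $L$-Lipschitz and $G_\#\mu=\gamma$.

*Step 2: bound the volume sent to atoms.* Let $\lambda_1,\dots,\lambda_d\in[0,L]$ be the singular values of $DG$. Choose a measurable polar factor $U$ with $\|U\|\le1$ and $U\,DG=(DG^\top DG)^{1/2}$. Put
$$J_n=\det(I-\eta U\,DG_n),\qquad J=\det(I-\eta U\,DG)=\prod_{i=1}^d(1-\eta\lambda_i).$$
Since $\|\eta U\,DG_n\|\le1$, we have $J_n\ge0$.

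A Lipschitz map has zero derivative almost everywhere on each of its level sets. Hence $J_n=1$ almost everywhere on $A_n=G_n^{-1}(\operatorname{supp}p^{(n)})$, and this set carries $\mu_n$. Applying (T4) with $\nu=\gamma|_{A_n}$ gives, for $\varphi\in C_b$,
$$K_n\ge\int\varphi\,d\mu_n-\log\int e^\varphi J_n\,d\gamma .$$

By the Cauchy–Binet formula, $J_n$ is an affine combination of minors of $DG_n$, with bounded coefficients that do not depend on $n$. So (T3) lets us pass to the limit. Taking the supremum over $\varphi$ in (T4), with $\nu=J\gamma$, yields
$$K\ge\mathrm{KL}(\mu\|\gamma)-\mathbb E_\mu\sum_{i=1}^d\log(1-\eta\lambda_i). \tag{7}$$
Both contributions are nonnegative, and hence finite. In particular, $\mu$ has a density, a finite second moment and finite entropy.

*Step 3: compare entropies.* Define $b>0$ by $H(\mu)=H(\gamma)+d\log b$. Gaussians maximize entropy at a given second moment, so $\mathbb E_\mu|z|^2\ge db^2$. Consequently,
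$$\mathrm{KL}(\mu\|\gamma)\ge d\Big[\frac{b^2-1}2-\log b\Big]. \tag{8}$$

The image of $\{\det DG=0\}$ is Lebesgue null. Since $G_\#\mu=\gamma$, the determinant is nonzero $\mu$-a.e. The area formula gives
$$\gamma(y)=\sum_{z:\,G(z)=y}\frac{\mu(z)}{|\det DG(z)|}\quad\text{for a.e. }y.$$
Thus $|\det DG(z)|\ge\mu(z)/\gamma(G(z))$ for $\mu$-a.e. $z$, and
$$\mathbb E_\mu\sum_i\log\lambda_i\ge H(\gamma)-H(\mu)=-d\log b.$$

The function $u\mapsto-\log(1-\eta e^u)$ is convex and increasing. Jensen's inequality over $z$ and $i$ therefore shows that $b>\eta$ and
$$-\mathbb E_\mu\sum_i\log(1-\eta\lambda_i)\ge-d\log(1-\eta/b).$$
Combining this with (7) and (8),
$$K\ge d\Big[\frac{b^2-1}2-\log(b-\eta)\Big]\ge d\,\kappa(\eta),$$
where the last step takes $a=b-\eta$ in (2). ∎

### A.2 Proof of Theorem 3.2

**Construction.** For $0<s\le1$, let $S_s=\nabla\psi_s$ be the Brenier map from $p_s$ to $\gamma$. By (T2),
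$$0\preceq DS_s\preceq I/s\quad\text{a.e.}$$
Comparing $S_s(y)$ with $S_s(x_s)\sim\gamma$ gives
$$|S_s(y)|\le(|y|+2\sqrt d)/s. \tag{9}$$
The Arzelà–Ascoli theorem and uniqueness in (T1) then show that $S_s(y)$ is jointly continuous in $(s,y)$. Also, $S_1=\mathrm{id}$.

Let $V$ have a fixed smooth density $\omega$ supported in $(0,1)$. Let $\xi\sim\gamma$, with $V,\xi,x_0,\varepsilon$ independent. Define
$$\tau=\min\{1,t(1+\rho V)\},\qquad \bar S_t(x)=\mathbb E\,S_\tau(x+t\rho\xi).$$
This is an integral against a smooth kernel, so $\bar S_t(x)$ is smooth in $(x,t)$. It is a gradient map with $0\preceq D\bar S_t\preceq I/t$, and $\bar S_1=\mathrm{id}$.

Put
$$\alpha_t=\alpha(\eta(1-t)),\qquad a_t=\alpha_t-\eta t,\qquad F_t=a_t\bar S_t+\eta\,\mathrm{id}.$$
The bounds on $\alpha$ give $0\le a_t\le1$ and $a_t+\eta\ge1$. Moreover, $F_1=\mathrm{id}$ and
$$\eta I\preceq DF_t\preceq I/t,\qquad DF_t\succeq\alpha_tD\bar S_t. \tag{10}$$
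Each $F_t$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Our student is
$$f(\cdot,t,r)=F_r^{-1}\circ F_t,\qquad\text{so that}\qquad q_t(x)=\gamma(F_t(x))\det DF_t(x).$$

**(a)** We prove the bound at time $t$. Put $y=x_t+t\rho\xi$ and $W=S_\tau(y)$. By (10), concavity of $\log\det$, and (T1),
$$\log\det DF_t(x_t)\ge d\log\alpha_t+\mathbb E\big[\log p_\tau(y)-\log\gamma(W)\mid x_t\big].$$
All these terms grow at most quadratically and are integrable. It follows that
$$\mathrm{KL}(p_t\|q_t)\le\mathbb E\log\frac{p_t(x_t)}{p_\tau(y)}+\tfrac12\mathbb E|F_t(x_t)|^2-\tfrac12\mathbb E|W|^2-d\log\alpha_t. \tag{11}$$

Given $(\tau,\xi)$, the first term is the divergence of a translate of $p_t$ from $p_\tau$. Both laws are mixtures over $x_0$. By joint convexity of KL, its average is at most
$$\mathbb E\Big[\frac{|t\rho\xi+(\tau-t)x_0|^2}{2\tau^2}+\frac d2\Big(\frac{t^2}{\tau^2}-1-\log\frac{t^2}{\tau^2}\Big)\Big]\le2d\rho^2 .$$
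Here we used $0\le\tau-t\le t\rho$, together with $e^{-2u}-1+2u\le2u^2$ for $u=\log(\tau/t)\in[0,\rho]$.

For the remaining terms, note that $y-x_\tau=t\rho\xi+(\tau-t)(x_0-\varepsilon)$. Hence
$$\mathbb E\big[|y-x_\tau|^2\mid\tau\big]\le3dt^2\rho^2. \tag{12}$$
Write $\mathbb E|W|^2=dm^2$ with $m\ge0$. Since $S_\tau$ is $1/t$-Lipschitz and $S_\tau(x_\tau)\sim\gamma$, we obtain $|m-1|\le\sqrt3\rho$. Also, $F_t(x_t)=\mathbb E[a_tW+\eta x_t\mid x_t]$, so
$$\mathbb E|F_t(x_t)|^2\le d(a_tm+\eta)^2.$$

The function $g(m)=\frac12(a_tm+\eta)^2-\frac12m^2$ is concave and has $|g'(1)|\le1$. Thus $g(m)\le g(1)+\sqrt3\rho$. Finally, $a_t+\eta=\alpha_t+\eta(1-t)$, so $g(1)-\log\alpha_t=\kappa(\eta(1-t))$. Substituting in (11) and using $\sqrt3\rho+2\rho^2\le4\rho$ proves (a).

**(b)** This follows from the first pair of inequalities in (10), at times $t$ and $r$.

**(c)** Gaussian integration by parts moves $k-1$ derivatives onto the kernel. For unit vectors $e_1,\dots,e_k$,
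$$D^k\bar S_t(x)[e_1,\dots,e_k]=(t\rho)^{1-k}\,\mathbb E\big[P(\xi)\,DS_\tau(x+t\rho\xi)e_k\big],$$
where $P$ is a Hermite polynomial in $\xi\cdot e_1,\dots,\xi\cdot e_{k-1}$ with $\mathbb E|P|\le C_k$. Set $Q=L/(r\rho)$. Then $\|D^kF_t\|$ and $\|D^kF_r\|$ are at most $C_kQ^k$.

Let $G=F_r^{-1}$. We claim that $\|D^kG\|\le C_kQ^{4k-3}$. For $k=1$ this follows from (10). For $k\ge2$, differentiating $F_r\circ G=\mathrm{id}$ writes $D^kG$ as a sum of at most $C_k$ terms
$$-DG\;D^jF_r[D^{k_1}G,\dots,D^{k_j}G],\qquad j\ge2,\quad\textstyle\sum_ik_i=k.$$
By induction, the power of $Q$ in each term is at most $1+j+4k-3j\le4k-3$. The chain rule for $G\circ F_t$ now gives $\|D_x^kf\|\le C_kQ^{5k}$.

For the time derivative, write
$$\bar S_t(x)=\int\frac1{t\rho}\,\omega\Big(\frac{s-t}{t\rho}\Big)\,\mathbb E\,S_{\min\{s,1\}}(x+t\rho\xi)\,ds .$$
The $t$-derivative of the scalar kernel has $L^1$ norm at most $C/(t\rho)$. Differentiating the argument $x+t\rho\xi$ contributes at most $\rho\sqrt d/t$. With (9) and $|\dot a_t|\le2$, this gives
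$$|\partial_tF_t(x)|\le\frac{C(|x|+\sqrt d)}{t^2\rho}.$$
Since $F_r^{-1}$ is $L$-Lipschitz, (c) follows.

**Equation (3).** Letting $\rho\downarrow0$ in (a) gives the upper bound. Conversely, suppose an admissible student has $\sup_r\mathrm{KL}(p_r\|q_r)\le K<\infty$. Then $f(0,1,r)$ is bounded. Otherwise, along a sequence, $q_r$ would give vanishing mass to the ball of radius $2\sqrt d$, while $p_r$ gives it mass at least $3/4$.

Along some sequence $r\downarrow0$, the maps $f(\cdot,1,r)$ therefore converge locally uniformly to an $L$-Lipschitz map $G$. Lower semicontinuity gives $\mathrm{KL}(p_0\|G_\#\gamma)\le K$. Theorem 3.1 completes the proof. ∎

### A.3 Proof of Theorem 3.3

**(a)** Since $\nabla\log\hat q_t(\hat x_t)=-\mathbb E[\varepsilon\mid\hat x_t]/\sigma_t$, expanding the squares gives
$$\mathbb E|\nabla\log\hat q_t-s_t|^2=\mathbb E\Big|s_t+\frac\varepsilon{\sigma_t}\Big|^2-\frac d{\sigma_t^2}+\mathbb E|\nabla\log\hat q_t|^2 .$$
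Write $\hat x_t=c_t(G(z)+\sqrt{u_t}\,\varepsilon)$, where $u_t=\sigma_t^2/c_t^2$. Then $c_t^2\dot u_t=2t/(1-t)$, and (T5) gives
$$\frac t{1-t}\,\mathbb E|\nabla\log\hat q_t|^2=\partial_tH(\hat q_t)+\frac d{1-t}.$$

The entropy $H(\hat q_t)$ tends to $H(G_\#\gamma)$ as $t\downarrow\delta$, and to $H(\gamma)$ as $t\uparrow1$. For the lower limits, adding an independent variable cannot decrease entropy. For the upper limits, use convergence of second moments and lower semicontinuity of $\mathrm{KL}(\cdot\|\gamma)$. Integrating in $t$ and using
$$H(G_\#\gamma)=H(\gamma)+\mathbb E\log|\det DG|$$
proves (4).

For an exact teacher, (T5) identifies the integrand of (1) with $-\partial_t\mathrm{KL}(\hat q_t\|p_t)$. As $t\downarrow\delta$, this divergence tends to $\mathrm{KL}(G_\#\gamma\|p_\delta)$, by data processing and lower semicontinuity. As $t\uparrow1$, it is at most $c_t^2W_2^2(G_\#\gamma,p_\delta)/(2\sigma_t^2)$, which tends to zero.

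**(b)** Use the notation of A.2 with $t=\delta$, and put $G=F_\delta^{-1}$. We first prove the growth bound
$$|G(z)|\le10\sqrt d+4|z|. \tag{13}$$

Fix $\tau$, and normalize $\phi=\psi_\tau^*$ so that $\mathbb E_\gamma\phi=0$. The map $T=\nabla\phi$ pushes $\gamma$ to $p_\tau$. Since the data are bounded,
$$\log\mathbb E_\gamma e^{w\cdot T}\le\sqrt d\,|w|+|w|^2/2 .$$
For $u\in(0,1]$, apply (T4) to $\mathcal N(uz,I)$ and $\gamma$, with test function $uz\cdot T$. This gives $\mathbb E[z\cdot T(uz+\xi)]\le\sqrt d\,|z|+u|z|^2$. By Jensen's inequality,
$$\phi(z)\le\mathbb E\phi(z+\xi)=\int_0^1\mathbb E[z\cdot T(uz+\xi)]\,du\le\sqrt d\,|z|+\tfrac12|z|^2.$$
Taking conjugates yields $\psi_\tau(x)\ge\frac12(|x|-\sqrt d)_+^2$.

On the other hand, $\mathbb E\psi_\tau(x_\tau)=\mathbb E[\xi\cdot T(\xi)]\le d$. The $1/t$-Lipschitz gradient and (12) then give
$$\mathbb E\psi_\tau(y)\le d+\sqrt3\,d+\tfrac32d\le5d.$$
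Convexity implies
$$S_\tau(x+t\rho\xi)\cdot(x-x_t)\ge\psi_\tau(x+t\rho\xi)-\psi_\tau(y).$$
Averaging first over $(\xi,x_t)$ and then over $\tau$,
$$\bar S_t(x)\cdot(x-\mathbb Ex_t)\ge\tfrac12(|x|-\sqrt d)_+^2-5d.$$

If $|x|\ge10\sqrt d$, the right side is at least $0.35|x|^2$, and so is $x\cdot(x-\mathbb Ex_t)$. Since $a_t+\eta\ge1$ and $|x-\mathbb Ex_t|\le1.1|x|$, we obtain $|F_t(x)|\ge|x|/4$. This proves (13).

Now put $\ell=\log(q_\delta/p_\delta)$. By (10), $q_\delta\le(2\pi\delta^2)^{-d/2}$. Boundedness of the data gives
$$p_\delta(x)\ge(2\pi\delta^2)^{-d/2}e^{-(|x|+\sqrt d)^2/(2\delta^2)}.$$
Together with (13), these imply $\ell(G(z))\le(121d+16|z|^2)/\delta^2$.

Take $R=(121d+128(d+\log L))/\delta^2$. The event $\ell(G(z))>R$ forces $|z|^2>8(d+\log L)$. This has probability at most $L^{-2}$, because $\mathbb Ee^{|z|^2/4}=2^{d/2}$. By Cauchy–Schwarz,
$$\mathbb E_{q_\delta}[\ell\,\mathbf 1_{\ell>R}]\le\frac{Cd}{L\delta^2}.$$

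For every real $\ell$,
$$\ell e^\ell-e^\ell+1\le(1+\ell_+)(e^\ell-1-\ell).$$
To see this, compare $\int_0^\ell ue^u\,du$ with $\int_0^\ell(e^u-1)\,du$, using $|u|e^u\le(1+u_+)|e^u-1|$. Integrate against $p_\delta$ on $\{\ell\le R\}$, and bound the left side by $\ell e^\ell$ elsewhere. The result is
$$\mathrm{KL}(q_\delta\|p_\delta)\le(1+R)\,\mathrm{KL}(p_\delta\|q_\delta)+\frac{Cd}{L\delta^2}.$$
Theorem 3.2(a) gives $\mathrm{KL}(p_\delta\|q_\delta)\le6d/L$. Together with part (a), this proves (b).

**(c)** By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. A greedy choice therefore gives $n\ge e^{d/8}$ points of $\{\pm1\}^d$ at mutual Euclidean distance at least $\sqrt d$. Let $p_0$ be uniform on them.

Scale these points by $1-\delta$. Around the $i$th scaled point, let $B_i$ and $B_i'$ be the closed balls of radii $0.2\sqrt d$ and $0.4\sqrt d$. The balls $B_i'$ are disjoint. By Gaussian concentration, each component of $p_\delta$ leaves its own ball $B_i$ with probability at most
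$$\exp\big(-\tfrac d2(0.2/\delta-1)^2\big)\le\beta:=e^{-d/(200\delta^2)}.$$
Let $O$ be the complement of $\bigcup_iB_i$, so that $p_\delta(O)\le\beta$. Put $\theta=q(O)$.

If $\mathrm{TV}(p_\delta,q)>0.1$, all the claims follow from Pinsker's inequality. Otherwise, $\theta\le0.1+\beta$. Call an index $i$ heavy if $q(B_i)>2/n$, and light otherwise. If the heavy balls have total $q$-mass $w$, their $p_\delta$-mass is at most $w/2+\beta$. Hence $w\le0.2+2\beta$, and for large $d$ the light balls have total $q$-mass at least $1/2$.

Let $G$ be the generator of $q$. For a light index with $q(B_i)>0$, write the Gaussian measure of $A_i=G^{-1}(B_i)$ as $\Phi(-b)$. Since $\Phi(-b)\le2e^{-d/8}$, we have $b\ge\sqrt d/4\ge1$ for large $d$.

Enlarge $A_i$ by $u=\min\{0.2\sqrt d/L,\,1/b\}$. By (T6), its measure increases by at least
$$\Phi(-b+u)-\Phi(-b)\ge u\,\Phi'(b)\ge ub\,\Phi(-b)\ge\min\Big\{\frac d{20L},1\Big\}q(B_i).$$
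The added set is mapped into $B_i'\setminus B_i\subset O$, so the added sets are disjoint. Summing over light indices gives $\theta\ge\frac12\min\{d/(20L),1\}$. Since $\theta<1/2$, it follows that
$$\theta\ge\frac d{40L}.$$

The assumption $L\le\beta^{-1/2}$ now gives $\theta/\beta\ge4\beta^{-1/2}$ for $d\ge160$. Data processing for the event $O$ yields
$$\mathrm{KL}(q\|p_\delta)\ge\theta\log\frac\theta\beta-\theta\ge\frac{d^2}{16000\,L\delta^2}.$$
Also, $\mathrm{TV}(p_\delta,q)\ge\theta-\beta\ge\theta/2$. Finally,
$$\mathrm{KL}(p_\delta\|q)\ge\int\big(\sqrt{dp_\delta}-\sqrt{dq}\big)^2\ge(\sqrt\theta-\sqrt\beta)^2\ge\theta/4 .\qquad∎$$

### A.4 Proof of Corollary 3.4

Let $\nu_k$ be the law of $y_k$, and put $q_k=(F_k^{-1})_\#\gamma$. Up to a finite constant that does not depend on $F$,
$$\mathcal L_k(F)=\mathrm{KL}\big(\nu_k\|(F^{-1})_\#\gamma\big).$$
The law $\nu_k$ has second moment at most $B^2d$ and is a convolution with $\mathcal N(0,h_k^2I)$. The generator constructed for it in A.1 has inverse $aS+\eta\,\mathrm{id}$, where $a\le1$ and $S$ is the Brenier map from $\nu_k$ to $\gamma$. By (T2), this inverse belongs to $\mathcal C_k$. Hence (6) gives
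$$\mathrm{KL}(\nu_k\|q_k)\le d\,\kappa(B/L)+\zeta.$$

The same Markov step sends $q_{k-1}$ to $\nu_k$ and $\hat p_{k-1}$ to $\hat p_k$. By Pinsker's inequality and data processing,
$$\mathrm{TV}(q_k,\hat p_k)\le\sqrt{(d\,\kappa(B/L)+\zeta)/2}+\mathrm{TV}(q_{k-1},\hat p_{k-1}).$$
Since $q_0=\hat p_0=\gamma$, induction completes the proof. ∎

## Appendix B Limitations

We do not bound the network size, sample size or running time needed to fit these students, and evaluating a log-determinant can be expensive. The students need not follow the teacher's trajectories, so they need not make the CDMD residual small.

The exact constant is proved for latent dimension $d$ and is approached by laws with finely spaced atoms. At a fixed positive noise level, or with a larger latent space, our lower bound is Theorem 3.3(c), which holds up to constant factors. The bounds on higher derivatives deteriorate as $r\downarrow0$, although the Lipschitz constant of $f(\cdot,1,r)$ stays at most $L$.
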